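\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}

\title{A short proof of mean-square consistency\\ for nearest neighbour entropy estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Cadirci, Evans, Leonenko and Makogin: for every fixed $k\geq 1$, the $k$th nearest neighbour estimator of the Shannon entropy converges in $L^2$ whenever the density is bounded and has a finite moment of some positive order. The proof consists of a comparison of volumes, a union bound and the Poisson limit of a trinomial probability. With one further estimate, the method shows that for any density of finite entropy, $L^2$ consistency is equivalent to $\expe(\log^+\|X\|)^2<\infty$.
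\end{abstract}

\section{Introduction}
We give an elementary proof that the entropy
\begin{equation}\label{eq:shannon}
H(f)=-\int_{\Re^m}f(x)\log f(x)\,dx
\end{equation}
of a bounded density with a finite moment is estimated consistently, in mean square, from the $k$th nearest neighbour distances of a sample. This is the main theorem of \citet[Theorem~3]{cadirci2020}, who use it to justify a goodness-of-fit test.

The estimator is due to \citet{kozachenko1987} for $k=1$, and to \citet{singh2003} and \citet{goria2005} for general $k$. \citet[Theorem~2.4]{penrose2013} treated mean-square convergence for $k=1$. The argument of \citet{cadirci2020} for general $k$ is a reduction to three earlier results. These are a law of large numbers for local functionals of point processes \citep[Theorem~3.1]{penrose2013}, a bound on negative moments of the distances from the same paper, and a bound on positive moments from \citet[proof of Theorem~2.3]{penrose2011}. The last of these rests on subadditivity and growth bounds for Euclidean functionals, a sum over dyadic annuli and an estimate for the largest observation.

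Two other approaches are close to ours. \citet{bulinski2019a,bulinski2019b} work directly with conditional distribution functions. They obtain $L^2$ consistency, for every $k$ in the second paper, through a long verification of uniform integrability under conditions on local maximal and minimal functions of $f$. \citet{devroye2022}, building on \citet{biau2015}, separate the probabilities of the nearest neighbour balls from the averages of $f$ over them. Using inequalities of Efron--Stein type, coverings by cones and maximal inequalities, they study the case $k=1$ and characterise $L^1$ consistency.

Our simplification comes from the observation that the $k$th nearest neighbour distance of $X_1$ is at most $2R$ as soon as the \emph{first $k+1$} observations have norm at most $R$, wherever the others lie. The probability of this event does not depend on the sample size. On it, the classical packing argument for bounded sets, with balls of half the nearest neighbour radius (see \citealp{liitiainen2008}, and \citealp[Chapter~2]{biau2015}), gives in a few lines a tail bound that is uniform in the sample size. It then suffices to find the limit law of two summands. That second-moment scheme is standard, see for example \citet{penrose2003} and \citet{bulinski2019a}, and here it takes a single explicit calculation.

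Beyond elementary probability, we use two textbook facts. One is the Lebesgue differentiation theorem: for integrable $f$ and almost every $x$, the average of $f$ over a ball centred at $x$ tends to $f(x)$ as the radius tends to zero. The other is that if a uniformly integrable sequence, such as one bounded in $L^2$, converges in distribution, then its limit is integrable and the means converge to the mean of the limit \citep[Theorem~3.5]{billingsley1999}.

Section~\ref{sec:entropyest} contains the whole proof of the main theorem. Section~\ref{sec:criterion} is a supplement that finds the exact condition for consistency, with an estimate for unbounded densities placed in Appendix~\ref{appx:lowerbound}.

\section{Entropy estimation}\label{sec:entropyest}
Throughout, $X,X_1,X_2,\ldots$ are independent random vectors in $\Re^m$ with density $f$, so they are almost surely distinct. Fix $k\geq1$. For $N>k$ and $i\leq N$, let $\rho_i$ be the $k$th smallest of the Euclidean distances $\|X_i-X_j\|$ with $j\leq N$, $j\neq i$. Write $|B|$ for the volume of a set $B$, $V_m$ for the volume of the unit ball, and $\psi=\Gamma'/\Gamma$. The \emph{$k$th nearest neighbour estimator} of \eqref{eq:shannon} is
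\begin{equation}\label{eq:kNNE}
\widehat{H}_{N,k}=\frac1N\sum_{i=1}^N\log\xi_{N,i}-\psi(k),
\qquad\text{where}\quad \xi_{N,i}=(N-1)V_m\rho_i^m .
\end{equation}
The variables $\xi_{N,1},\ldots,\xi_{N,N}$ are exchangeable. We need the tails of one of them and the limit law of two.

\begin{lemma}\label{lem:tails}
For all $N>k$ and $R,t>0$,
\begin{equation}\label{eq:upper}
\prob(\xi_{N,1}>t)\leq (k+1)\,\prob(\|X\|>R)+\frac{kV_m(4R)^m}{t}.
\end{equation}
If $f\leq M$, then also
\begin{equation}\label{eq:lower}
\prob(\xi_{N,1}\leq t)\leq Mt .
\end{equation}
\end{lemma}

\begin{proof}
Let $B_i$ be the open ball with centre $X_i$ and radius $\rho_i/2$. No point lies in $k+1$ of these balls. Otherwise, if $B_i$ were the largest of the $k+1$, the other $k$ centres would all be at distance less than $\rho_i$ from $X_i$, contrary to the definition of $\rho_i$. So if $D$ is the ball of radius $2R$ about the origin, then $\sum_i|B_i\cap D|\leq k|D|$, and by symmetry $N\,\expe|B_1\cap D|\leq k|D|$.

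Let $A$ be the event that $X_1,\ldots,X_{k+1}$ all have norm at most $R$. On $A$ we have $\rho_1\leq 2R$, and hence $B_1\subseteq D$. Since $\xi_{N,1}\leq 2^mN|B_1|$, it follows that
\[
\expe[\xi_{N,1}\mathbf{1}_A]\leq 2^mN\,\expe|B_1\cap D|\leq 2^mk|D|=kV_m(4R)^m .
\]
Markov's inequality and $\prob(A^c)\leq(k+1)\prob(\|X\|>R)$ give \eqref{eq:upper}.

If $\xi_{N,1}\leq t$, then one of $X_2,\ldots,X_N$ lies in the closed ball of volume $t/(N-1)$ centred at $X_1$. Each does so with probability at most $Mt/(N-1)$, which gives \eqref{eq:lower}.
\end{proof}

Let $G_1,G_2$ be independent of each other and of the sample, with the Gamma density $u^{k-1}e^{-u}/\Gamma(k)$ on $(0,\infty)$. Then $\prob(G_1>a)=\sum_{i=0}^{k-1}e^{-a}a^i/i!$ for $a>0$, and $\expe\log G_1=\Gamma'(k)/\Gamma(k)=\psi(k)$.

\begin{lemma}\label{lem:pair}
For every density $f$, the pair $(\xi_{N,1},\xi_{N,2})$ converges in distribution to $\big(G_1/f(X_1),\,G_2/f(X_2)\big)$ as $N\to\infty$.
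\end{lemma}

\begin{proof}
Fix $s,t>0$ and condition on $X_1=x$, $X_2=y$. Almost surely, $x$ and $y$ are distinct points at which $f$ is positive and the Lebesgue differentiation theorem holds. The closed balls centred at $x$ and $y$ with volumes $s/(N-1)$ and $t/(N-1)$ then have probabilities $p_N$ and $q_N$ such that $Np_N\to a:=sf(x)$ and $Nq_N\to b:=tf(y)$.

For large $N$ the balls are disjoint, and $\{\xi_{N,1}>s,\ \xi_{N,2}>t\}$ is the event that each contains fewer than $k$ of $X_3,\ldots,X_N$. Its conditional probability is
\[
\sum_{i,j=0}^{k-1}\frac{(N-2)!}{i!\,j!\,(N-2-i-j)!}\,p_N^i\,q_N^j\,(1-p_N-q_N)^{N-2-i-j}
\longrightarrow \sum_{i,j=0}^{k-1}\frac{a^i\,b^j}{i!\,j!}\,e^{-a-b}=\prob(G_1>a,\ G_2>b).
\]
Integrating over $x$ and $y$, we obtain by bounded convergence
\[
\prob(\xi_{N,1}>s,\ \xi_{N,2}>t)\to\prob\big(G_1/f(X_1)>s,\ G_2/f(X_2)>t\big).\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem; \citealp{cadirci2020}]\label{thm:main}
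Let $f\leq M<\infty$, and let $\expe\|X\|^\alpha$ be finite for some $\alpha>0$. Then $H(f)$ is finite and, for every fixed $k\geq1$,
\[
\expe\big[\widehat{H}_{N,k}-H(f)\big]^2\to0\quad\text{as $N\to\infty$.}
\]
\end{theorem}

\begin{proof}
Put $Z_{N,i}=\log\xi_{N,i}-\psi(k)$. First, for $u>0$, apply \eqref{eq:upper} with $t=e^u$ and $R=e^{u/(m+\alpha)}$, and \eqref{eq:lower} with $t=e^{-u}$. Since $\prob(\|X\|>R)\leq R^{-\alpha}\expe\|X\|^\alpha$, we get
\begin{equation}\label{eq:exptail}
\prob\big(|\log\xi_{N,1}|>u\big)\leq\big((k+1)\expe\|X\|^\alpha+4^mkV_m+M\big)\,e^{-\alpha u/(m+\alpha)} .
\end{equation}
Hence $\sup_N\expe Z_{N,1}^4<\infty$. By the Cauchy--Schwarz inequality, $Z_{N,1}$ and $Z_{N,1}Z_{N,2}$ are both bounded in $L^2$.

Second, by Lemma~\ref{lem:pair}, these two sequences converge in distribution to $Z_1$ and $Z_1Z_2$, where
\[
Z_i=\log G_i-\psi(k)-\log f(X_i),\qquad i=1,2,
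\]
are independent and identically distributed. So the limits are integrable and the means converge. As $\expe\log G_1=\psi(k)$, the entropy is finite and equals $\expe Z_1$. By exchangeability,
\begin{equation}\label{eq:twomoments}
\expe\widehat{H}_{N,k}=\expe Z_{N,1}\to H(f),\qquad
\expe\widehat{H}_{N,k}^2=\frac1N\,\expe Z_{N,1}^2+\frac{N-1}{N}\,\expe[Z_{N,1}Z_{N,2}]\to H(f)^2 .
\end{equation}
Expanding the square $[\widehat{H}_{N,k}-H(f)]^2$ finishes the proof.
\end{proof}

\begin{remark}
The step that shortens the earlier proofs is \eqref{eq:upper}. It takes the place of the subadditivity argument of \citet{penrose2011} and of the lower bounds on local averages of $f$ in \citet{bulinski2019a,bulinski2019b} and \citet{devroye2022}. Moreover, we condition only when computing probabilities, so uniform integrability is checked just once, for the unconditional law. Inequality \eqref{eq:lower} appears, up to a constant, in \citet[proof of Lemma~3.2]{penrose2011}, and the one-point form of the calculation in Lemma~\ref{lem:pair} can be found in \citet[(3.7)--(3.10)]{bulinski2019b}.
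\end{remark}

\begin{remark}
By \eqref{eq:exptail} and Minkowski's inequality, $\widehat{H}_{N,k}$ is bounded in $L^p$ for every $1\leq p<\infty$. The convergence in Theorem~\ref{thm:main} therefore holds in each of these spaces.
\end{remark}

\section{A criterion for consistency}\label{sec:criterion}
Write $a^+=\max(a,0)$, $a^-=\max(-a,0)$ and $\log^+a=(\log a)^+$. For $k=1$ and finite entropy, \citet[Theorem~2]{devroye2022} showed that the estimator is consistent in $L^1$ exactly when $\expe\log^+\|X\|<\infty$. Lemmas~\ref{lem:tails} and~\ref{lem:pair} lead to the same statement for every $k$, and to an $L^2$ counterpart that we have not found in the literature. The density need not be bounded.

\begin{theorem}\label{thm:criterion}
Let $\expe|\log f(X)|<\infty$, $k\geq1$ and $q\in\{1,2\}$. Then
\[
\expe\big|\widehat{H}_{N,k}-H(f)\big|^q\to0
\quad\text{if and only if}\quad
\expe(\log^+\|X\|)^q<\infty .
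\]
\end{theorem}

\begin{proof}
Suppose that the logarithmic moment is finite. Suppressing the dependence on $N$, put
\begin{equation}\label{eq:LK}
Y_i=\log\xi_{N,i},\qquad L_i=\log^+f(X_i),\qquad K_i=\min\Big(L_i,\ \max_{j\leq N,\,j\neq i}L_j\Big).
\end{equation}

First, we bound $Y_i$. For $u>0$, inequality \eqref{eq:upper} with $t=e^{2u}$ and $R=e^{u/m}$ gives
\[
\prob(Y_1>2u)\leq(k+1)\,\prob(m\log^+\|X\|>u)+4^mkV_me^{-u},
\]
and Lemma~\ref{lem:unbounded} in Appendix~\ref{appx:lowerbound} gives $\prob(Y_1+2K_1<-u)\leq4e^{-u}$. Both bounds are independent of $N$ and integrable against $u^{q-1}\,du$. Hence
\begin{equation}\label{eq:split}
|Y_i|\leq W_i+2K_i,\qquad\text{where}\quad W_i=Y_i^++(Y_i+2K_i)^-,
\end{equation}
and the family $\{W_i^q: N>k,\ i\leq N\}$ is uniformly integrable. Since $0\leq K_1\leq L_1$ and $\expe L_1<\infty$, the variables $Y_1$, $N>k$, are uniformly integrable too.

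Second, we prove convergence in $L^1$. The variable $Y=\log G_1-\log f(X_1)$ is integrable, with mean $H(f)+\psi(k)$. For $c>0$ let $h(y)=\max(-c,\min(y,c))$. Then
\[
\expe\big|\widehat{H}_{N,k}-H(f)\big|
\leq\expe|Y_1-h(Y_1)|+\expe\Big|\frac1N\sum_{i=1}^Nh(Y_i)-\expe h(Y)\Big|+\expe|Y-h(Y)| .
\]
As $h$ is bounded and continuous, the middle term tends to zero by Lemma~\ref{lem:pair} and the calculation in \eqref{eq:twomoments}. The other two terms tend to zero as $c\to\infty$, uniformly in $N$. This proves sufficiency for $q=1$.

For $q=2$ it remains to show that $\widehat{H}_{N,k}^2$ is uniformly integrable. By \eqref{eq:LK}, we have $K_iK_j\leq L_iL_j$ and $K_i^2\leq\sum_{j\neq i}L_iL_j$. Thus $(\sum_iK_i)^2\leq2\sum_i\sum_{j\neq i}L_iL_j$, and \eqref{eq:split} yields
\[
\Big(\frac1N\sum_{i=1}^NY_i\Big)^2\leq\frac2N\sum_{i=1}^NW_i^2+\frac{16}{N(N-1)}\sum_{i=1}^N\sum_{j\neq i}L_iL_j .
\]
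The products $L_iL_j$ with $i\neq j$ have a common law, with finite mean $(\expe L_1)^2$. Averaging preserves uniform integrability, so the right-hand side is uniformly integrable, as required.

Finally, suppose that the logarithmic moment is infinite. As in \citet{devroye2022}, we consider one distant observation. Fix $N>k$ and condition on distinct values of $X_2,\ldots,X_N$. For all sufficiently large $\|X_1\|$ we have $\rho_1\geq\|X_1\|/2$, while $\rho_2,\ldots,\rho_N$ are bounded away from zero. For such $X_1$,
\[
\widehat{H}_{N,k}\geq\frac mN\log\|X_1\|-C,
\]
where $C$ does not depend on $X_1$. The conditional $q$th moment of $|\widehat{H}_{N,k}|$ is therefore infinite, and so $\expe|\widehat{H}_{N,k}-H(f)|^q=\infty$ for every $N>k$.
\end{proof}

\appendix
\section{Lower bound on nearest neighbour distances}\label{appx:lowerbound}
The following substitute for \eqref{eq:lower} holds for every density. It is used only in Theorem~\ref{thm:criterion}.

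\begin{lemma}\label{lem:unbounded}
With $K_1$ as in \eqref{eq:LK}, we have $\prob(\xi_{N,1}e^{2K_1}\leq t)\leq4t$ for all $N>k$ and $t>0$.
\end{lemma}

\begin{proof}
Put $v(x,y)=(N-1)V_m\|x-y\|^m$. If $X_j$ is a nearest neighbour of $X_1$, then $\xi_{N,1}\geq v(X_1,X_j)$ and $K_1\geq\min(L_1,L_j)$. Taking a union bound over $j$ and over the index that attains the minimum, we obtain by symmetry
\[
\prob\big(\xi_{N,1}e^{2K_1}\leq t\big)\leq2(N-1)\,\prob\big(v(X_1,X_2)e^{2L_1}\leq t\big).
\]
Condition on $X_2=y$. Since $e^{L_1}=\max(1,f(X_1))$, the event on the right forces both $v(X_1,y)\leq t$ and $f(X_1)\leq\sqrt{t/v(X_1,y)}$. The set $\{x:v(x,y)\leq w\}$ has volume $w/(N-1)$, so the conditional probability of this event is at most
\[
\int_{\{x:\,v(x,y)\leq t\}}\sqrt{\frac{t}{v(x,y)}}\,dx
=\frac1{N-1}\int_0^t\sqrt{\frac tw}\,dw=\frac{2t}{N-1}.\qedhere
\]
\end{proof}

\end{document}
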